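# The Exponential Window Is Within a Constant Factor of the Fastest Log-Concave Window for Bistable Coupled Scalar Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wave velocity of bistable spatially coupled scalar recursions in the continuum limit, below the potential threshold and with a linearly stable bad fixed point. From the uncoupled potential alone we define a number $\Lambda$. We prove that the window $\frac12e^{-|z|}$ has velocity between $\Lambda$ and $8\Lambda$, and that no log-concave window of the same variance is 20 times faster. Thus one window is nearly optimal in this class for all such systems at once. The Gaussian window, and each window of bounded support, loses an unbounded factor on some systems. We give two applications to windows of bounded support. For Generalized LDPC codes with variable degree two, we find the velocity of the uniform window in closed form up to constants, and show that no window with the same support gains more than a constant factor. For regular LDPC codes of large degree on the erasure channel, we find the asymptotically best velocity among log-concave windows.

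## I. Introduction

Spatial coupling originated in the convolutional Low-Density Parity-Check (LDPC) codes of Felström and Zigangirov [1]. Copies of a graphical model are placed along a line and joined through a coupling window. If the window is wide and the chain is seeded at its boundary, message passing succeeds up to the potential threshold [2], [3].

Between the algorithmic and potential thresholds, the density evolution profile advances as a wave, or soliton. Its velocity $v$ governs the number of iterations. Unlike the potential threshold, it depends on the shape of the window $w$.

Kudekar, Richardson and Urbanke [4] proved that solitons exist for even windows. They also bounded the velocity: for a normalized system with energy gap $\Delta$, it is at least $\Delta/\|w\|_\infty$. Upper bounds for uniformly coupled LDPC codes on the Binary Erasure Channel (BEC) appear in [5], and for window decoding in [6]. Following work on the Curie–Weiss model [7], El-Khatib and Macris [8], [9] derived the formula
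$$
v\approx\frac{\Delta}{\int_{\mathbb R}g'(X(z))\,X'(z)^2\,dz},\tag{1}
$$
where $g$ is one of the two update functions. It rests on a first-order approximation and requires the profile $X$, through which all dependence on the window enters. Schmalen and Aref [10] found numerically that non-uniform windows can be faster than uniform ones. Exponential coupling was used in [11] for a different purpose, anytime reliability. To our knowledge, no earlier bounds determine the velocity within an absolute factor without using the profile.

In this work we ask how much the velocity can be increased by choosing the window. In the continuum limit, and for the bistable systems of Section II, we answer this up to an absolute constant for log-concave windows of given variance. The answer is the largest discount rate at which a path of horizontal and vertical moves in the EXIT chart has negative total potential. Characterizing a speed by an exponentially weighted energy is an idea from reaction–diffusion theory [12]. Our main step is a stopping rule that turns a soliton into such a path, with a loss that does not depend on the system. We do not treat windows of finite discrete width, and we have not optimized the numerical constants.

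## II. Preliminaries

### A. Density Evolution and Potential Functions

As in [3], [8], the uncoupled recursion is $x\mapsto f(g(x))$. We fix the noise parameter and translate coordinates so that $x_{\rm good}=0$ and $g(0)=0$. We write $\bar x=x_{\rm bad}$ and $\bar y=g(\bar x)$. The functions $g:[0,\bar x]\to[0,\bar y]$ and $f:[0,\bar y]\to[0,\bar x]$ are increasing $C^1$ bijections. The single potential and the energy gap are
$$
U_s(x)=\int_0^x\big(u-f(g(u))\big)g'(u)\,du,\qquad \Delta=U_s(\bar x).
$$
We call the system *admissible* if the following hold.

- **(A1)** There is $x_u\in(0,\bar x)$ with $f(g(x))<x$ on $(0,x_u)$ and $f(g(x))>x$ on $(x_u,\bar x)$.
- **(A2)** The bad fixed point is linearly stable: $f'(\bar y)g'(\bar x)<1$.
- **(A3)** $\Delta>0$.

We use the two-variable potential of [4], normalized to vanish at $P_0=(\bar x,\bar y)$:
$$
\Psi(p,q)=\int_0^pf^{-1}+\int_0^qg^{-1}-pq-\Delta,\qquad (p,q)\in[0,\bar x]\times[0,\bar y].
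$$
Then $\Psi(0,0)=-\Delta$ and $\Psi(f(g(x)),g(x))=U_s(x)-\Delta$.

Assumption (A2) gives a constant $K$, depending on the system, such that near $P_0$
$$
\Psi(p,\bar y)+\Psi(\bar x,q)\le K\,\Psi(p,q).\tag{2}
$$
To see this, choose $L_f>f'(\bar y)$ and $L_g>g'(\bar x)$ with $L_fL_g<1$. Near $P_0$, the terms on the left are at least $(\bar x-p)^2/(2L_f)$ and $(\bar y-q)^2/(2L_g)$. Their sum exceeds $\Psi(p,q)$ by exactly $(\bar x-p)(\bar y-q)$, which is at most $\sqrt{L_fL_g}$ times the sum. This proves (2). In particular, $\Psi>0$ in a punctured neighborhood of $P_0$.

A *rook path* is a sequence $P_k=(p_k,q_k)$, $k\ge0$, in the rectangle that starts at $P_0$, has non-increasing coordinates, and changes at most one coordinate at each step. Define
$$
J_\lambda(P)=\sum_{k\ge0}e^{-\lambda k}\Psi(P_k),\qquad
\Lambda=\sup\{\lambda>0:\ J_\lambda(P)<0\text{ for some rook path }P\}.
$$
No window or profile enters this definition. The two paths that reach $(0,0)$ in two moves and stay there give
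$$
\Lambda\ge\ln\Big(1+\frac{\Delta}{\min\{\Psi(0,\bar y),\Psi(\bar x,0)\}}\Big)>0,\tag{3}
$$
where $\Psi(0,\bar y)=\int_0^{\bar y}f$ and $\Psi(\bar x,0)=\int_0^{\bar x}g$.

### B. Continuum Limit

A *window* is a bounded probability density $w$ that is positive and continuous on an open interval, possibly unbounded, and zero elsewhere. Its distribution function is $\Omega$. One iteration of the coupled system is
$$
(QX)(z)=\int w(u)\,f\Big(\int w(u')\,g(X(z-u+u'))\,du'\Big)du.
$$
A *soliton* of velocity $v$ is a non-decreasing $X$ with $X(-\infty)=0$, $X(+\infty)=\bar x$ and $QX=X(\cdot-v)$. Our results hold for every soliton, so uniqueness is not needed.

Given a soliton, put
$$
\hat q(z)=g(X(z)),\qquad Y(z)=\int w(u)\hat q(z+u)\,du,\qquad \hat p(z)=f(Y(z)).
$$
These functions are continuous and non-decreasing. As in [13], we pass to their inverses. For $0<s<\bar x$ and $0<t<\bar y$, let $a=a(s)$ and $b=b(t)$ be the smallest solutions of $\hat p(a)=s$ and $\hat q(b)=t$. Both are strictly increasing. Set
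$$
\pi_0(s,t)=\Omega(b-a),\qquad \pi_1(s,t)=\Omega(b-a+v).
$$
Both are non-increasing in $s$ and non-decreasing in $t$. Unless stated otherwise, double integrals are with respect to $ds\,dt$. The next lemma is a form of the spatial integration identity of [4].

**Lemma 1.** *For any soliton, even without (A1)–(A3),*
$$
\int_0^{\bar y}\pi_0\,dt=\bar y-f^{-1}(s),\qquad \int_0^{\bar x}\pi_1\,ds=g^{-1}(t),\tag{4}
$$
$$
\Psi(p,q)=\iint\Big[\pi_0\mathbf 1_{s>p}+(1-\pi_1)\mathbf 1_{t>q}-\mathbf 1_{s>p,\,t>q}\Big].\tag{5}
$$
*In particular $\Delta=\iint(\pi_1-\pi_0)$, so $v$ has the sign of $\Delta$ when $\Delta\neq0$.*

*Proof.* Substitute $\hat p(z)=\int\mathbf 1_{a(s)\le z}\,ds$ and $\hat q(z)=\int\mathbf 1_{b(t)\le z}\,dt$ into the two convolutions. This gives
$$
\bar y-Y(z)=\int\Omega(b(t)-z)\,dt,\qquad X(z)=\int\Omega(z-a(s)+v)\,ds.\tag{6}
$$
Taking $z=a(s)$ and $z=b(t)$ yields (4). Inserting (4) into $\Psi(p,q)=\bar x\bar y-pq-\int_p^{\bar x}f^{-1}-\int_q^{\bar y}g^{-1}$ yields (5). The last claim is the case $p=q=0$. ∎

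Existence is known for even windows [4], and [14] gives a general theory for bistable monotone systems. We include a short proof along the same lines, since we also use asymmetric windows.

**Lemma 2.** *Every admissible system has a soliton for every window.*

*Proof.* Let $\Phi(z)=\bar x/(1+e^{-z})$. This function, and $QX$ for every non-decreasing $X$, are Lipschitz with constant $\bar x\max(1,\|w\|_\infty)$. Consider the non-decreasing maps $X:\mathbb R\to[0,\bar x]$ with this Lipschitz constant and with $X(0)=x_u$. They form a convex set that is compact under locally uniform convergence.

For $0<\kappa<1$, the function $Q_\kappa X=(1-\kappa)QX+\kappa\Phi$ is strictly increasing. It crosses $x_u$ at a unique point $c(X)$, which depends continuously on $X$. The Schauder–Tychonoff theorem, applied to $X\mapsto(Q_\kappa X)(\cdot+c(X))$, gives $Q_\kappa X_\kappa=X_\kappa(\cdot-c_\kappa)$. By (A1), the limits of $X_\kappa$ are $0$ and $\bar x$.

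Fix $0<x_0<x_u<x_1<\bar x$. Let $X_\kappa^i$ be the translate of $X_\kappa$ that equals $x_i$ at the origin. Along a subsequence $\kappa\to0$, we have $X_\kappa^i\to X^i$ and $c_\kappa\to v\in[-\infty,\infty]$. If $v=+\infty$, then $x_1\ge QX^1(z)$ for all $z$. This gives $x_1\ge f(g(x_1))$, contrary to (A1). Using $X^0$, we exclude $v=-\infty$ in the same way.

Hence $QX^i=X^i(\cdot-v)$, and the limits of each $X^i$ are fixed points. If neither is a soliton, then $X^0$ joins $0$ to $x_u$ and $X^1$ joins $x_u$ to $\bar x$. Apply Lemma 1 to the system restricted to each of these intervals. Since $U_s(x_u)>U_s(0)$, we get $v>0$. Since $U_s(\bar x)<U_s(x_u)$, we get $v<0$. This is a contradiction. ∎

## III. Velocity Bounds for General Scalar Systems

### A. Statement of main result

With $z$ ranging over the interval where $w>0$, define
$$
h_-=\inf_z\frac{w(z)}{\min\{\Omega(z),1-\Omega(z)\}},\qquad
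h_+=\sup_z\frac{w(z)}{\min\{\Omega(z),1-\Omega(z)\}}.
$$
If $w$ is log-concave, then so are $\Omega$ and $1-\Omega$, and $h_-$ is twice the value of $w$ at its median.

**Theorem 1.** *Let $w$ be a window.*

1. *Every soliton of an admissible system satisfies $v\ge\Lambda/h_+$.*
2. *If $w$ is log-concave, every such soliton satisfies $v\le 8\Lambda/h_-$.*
3. *Over all admissible systems and their solitons, $\sup\Lambda/v=h_+$ and $\inf\Lambda/v\le h_-$.*

Thus the first bound is best possible for each window, and the second is best possible up to the factor 8.

The *exponential window* $\frac h2e^{-h|z|}$ has $h_-=h_+=h$ and variance $2/h^2$. Write $v_{\exp}$ for its velocity.

**Corollary 1.** *For every admissible system,*
$$
\Lambda/h\le v_{\exp}\le8\Lambda/h,
$$
*and every log-concave window of the same variance has*
$$
v\le8\sqrt6\;v_{\exp}<20\,v_{\exp}.
$$
*For a fixed window, $v_{\exp}/v$ is bounded over admissible systems if and only if $h_+<\infty$. This fails for the Gaussian window and for every window of bounded support.*

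*Proof.* A log-concave density of variance $\sigma^2$ has $h_-^2\ge1/(3\sigma^2)$ by Bobkov [15, Sec. 4]. Hence $h_-\ge h/\sqrt6$, and the inequalities and the equivalence follow from Theorem 1. For the Gaussian window and for windows of bounded support, $(\ln\Omega)'$ is unbounded, so $h_+=\infty$. ∎

The proofs of parts 1 and 2 do not use (A1). They also apply to systems with more fixed points whenever a soliton from $0$ to $\bar x$ exists.

### B. Derivation of main result

We write $\gamma=e^{-\lambda}$ throughout this subsection.

**Proof of part 1.** Assume $h_+<\infty$ and let $\lambda\ge h_+v$. Integrating $w\le h_+\Omega$ and $w\le h_+(1-\Omega)$ gives
$$
\gamma\pi_1\le\pi_0,\qquad \gamma(1-\pi_0)\le1-\pi_1.\tag{7}
$$
Take any rook path. Let $i(s)$ be the first $k$ with $p_k<s$, and $j(t)$ the first $k$ with $q_k<t$, allowing the value $\infty$. Summing (5) gives
$$
(1-\gamma)J_\lambda(P)=\iint\Big[\pi_0\gamma^{i}+(1-\pi_1)\gamma^{j}-\gamma^{\max(i,j)}\Big].
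$$
A step changes only one coordinate, so $i\ne j$ unless both are infinite. If $i<j$, the integrand is $\pi_0\gamma^i-\pi_1\gamma^j$. If $j<i$, it is $(1-\pi_1)\gamma^j-(1-\pi_0)\gamma^i$. Both are non-negative by (7). Hence $J_\lambda\ge0$ for every path, and $\Lambda\le h_+v$. ∎

**Proof of part 2.** We build a rook path of negative cost from the soliton, in four steps.

*Step 1: the potential along the wave.* Choose $m$ such that $\Omega(m)=1-\Omega(m+v)=:\theta$. Since $v>0$, we have $\theta<\frac12$. Put $\tilde b=b-m$.

We regard $(s,t)$ as an *edge* with ends $a(s)$ and $\tilde b(t)$, and weight $\omega=\min\{\pi_0,1-\pi_1\}\le\theta$. An edge of the *first kind* has $a>\tilde b$, and then $\omega=\pi_0$. An edge of the *second kind* has $a<\tilde b$, and then $\omega=1-\pi_1$. Define
$$
C(z)=\iint_{\min(a,\tilde b)<z<\max(a,\tilde b)}\omega,\qquad
Z(z)=\iint_{\min(a,\tilde b)>z}(\pi_1-\pi_0).
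$$
Thus $C(z)$ is the weight of the edges crossing $z$, and $Z$ is non-negative and non-increasing. Along the curve $\Gamma(z)=(\hat p(z),\hat q(z+m))$, identity (5) reads
$$
\Psi(\Gamma(z))=C(z)-Z(z).\tag{8}
$$

The curve runs continuously from $(0,0)$ to $P_0$. By (A3) and (2), the number $z_*=\sup\{z:\Psi(\Gamma(z))<0\}$ is finite, and $\Psi(\Gamma(z))>0$ for some $z>z_*$. At this point $C(z)>0$, so $\theta>0$.

Set $\beta=1/(2\theta)>1$. By log-concavity, the ratio $\Omega(T+v)/\Omega(T)$ is non-increasing in $T$, and $(1-\Omega(T))/(1-\Omega(T+v))$ is non-decreasing. Both equal $2\beta-1$ at $T=m$. Therefore, for edges of either kind,
$$
\pi_1-\pi_0\ge2(\beta-1)\,\omega.\tag{9}
$$
Let $\mu\in[m,m+v]$ be the median of $w$. The definition of $h_-$ gives $2\theta\le e^{-h_-(\mu-m)}$ and $2\theta\le e^{-h_-(m+v-\mu)}$. Multiplying these,
$$
\beta\ge e^{h_-v/2}.\tag{10}
$$

Finally, put $\zeta=Z(z_*)=C(z_*)$. An edge that crosses some $z>z_*$ either crosses $z_*$ or lies to its right, apart from a null set. Since $C(z)>0$ for some such $z$, (9) shows that $\zeta>0$. If $Z(z)<\zeta$, then $z>z_*$. Hence
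$$
Z(z)<\zeta\quad\Longrightarrow\quad C(z)\ge Z(z).\tag{11}
$$

*Step 2: the stopping rule.* Choose $z_0$ so that $\Gamma(z_0)\ne P_0$ lies in the neighborhood where (2) holds. Then $C(z_0)>0$. Moreover $C(z_0)\to0$ as $\Gamma(z_0)\to P_0$, because the set of crossing edges then has vanishing area.

Write $C_n=C(z_n)$ and $Z_n=Z(z_n)$. Given $z_n$, choose $z_{n+1}<z_n$ so that *exactly half of the weight crossing $z_n$ also crosses $z_{n+1}$*. This is possible by continuity, since $a$ and $b$ are strictly increasing. It keeps $C_{n+1}>0$. The other half of the weight has its left end in $(z_{n+1},z_n)$, so (9) gives
$$
Z_{n+1}-Z_n\ge(\beta-1)C_n.\tag{12}
$$
By (11), (12) and induction,
$$
Z_n\ge\min\{\zeta,\ (\beta-1)\beta^{n-1}C_0\},\qquad n\ge1.\tag{13}
$$

*Step 3: the choice of corner.* A rook can go from $\Gamma(z_n)$ to $\Gamma(z_{n+1})$ through either of two corners. We claim that one of them, $P_n'$, satisfies
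$$
\Psi(P_n')\le2C_{n+1}-Z_n.\tag{14}
$$

By the stopping rule, there is a kind of edge whose weight across $z_n$ is positive, and at least half of that weight also crosses $z_{n+1}$. Suppose it is the first kind. Define the near and far weights
$$
N(s)=\int_{z_{n+1}<\tilde b<z_n}\pi_0(s,t)\,dt,\qquad F(s)=\int_{\tilde b<z_{n+1}}\pi_0(s,t)\,dt.
$$
Our assumption says that $\int_{a>z_n}N\le\int_{a>z_n}F$, and that the right side is positive.

Log-concavity of $\Omega$ gives
$$
\pi_0(s',t)\,\pi_0(s,t')\le\pi_0(s,t)\,\pi_0(s',t')\qquad(s'<s,\ t'<t).\tag{15}
$$
Indeed, the two arguments of $\Omega$ have the same sum on both sides, and they are farther apart on the left. Integrating (15) in $t$ and $t'$ gives $N(s')F(s)\le N(s)F(s')$. Integrating this over $\{s:a(s)>z_n\}$ shows that $N(s')\le F(s')$ whenever $a(s')<z_n$.

Take $P_n'=(\hat p(z_{n+1}),\hat q(z_n+m))$ and $I=\{s:z_{n+1}<a(s)<z_n\}$. By (5),
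$$
\Psi(P_n')-\Psi(\Gamma(z_n))=\int_I\int\big(\pi_0-\mathbf 1_{\tilde b>z_n}\big)\,dt\,ds\le\int_I(N+F)\le2\int_IF.
$$
The edges counted by $\int_IF$ cross $z_{n+1}$ but not $z_n$. Therefore $\int_IF\le C_{n+1}-C_n/2$, and (14) follows from (8).

For the second kind, exchange $(s,a,\pi_0)$ with $(t,\tilde b,1-\pi_1)$ and use the other corner. Identity (5) is symmetric under this exchange. Inequality (15) holds for $1-\pi_1$ because $1-\Omega$ is log-concave.

*Step 4: summation.* Let $0<\lambda<h_-v/8$. By (10), $\beta>\gamma^{-4}$. Consider the rook path
$$
P_0,\quad(\hat p(z_0),\bar y),\quad\Gamma(z_0),\quad P_0',\quad\Gamma(z_1),\quad P_1',\quad\dots
$$
By (2) and (8), the potential at its second point is at most $KC_0$. Put $\mathcal C=\sum_{n\ge0}\gamma^{2n}C_n$ and $\mathcal Z=\sum_{n\ge0}\gamma^{2n}Z_n$. Both are finite, since $C$ and $Z$ are bounded. From (8) and (14),
$$
\gamma^{-2}J_\lambda(P)\le \frac{KC_0}{\gamma}+\Big(1+\frac2\gamma\Big)\mathcal C-(1+\gamma)\mathcal Z.
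$$
From (12), $(\beta-1)\mathcal C\le(\gamma^{-2}-1)\mathcal Z$. Since $\beta>\gamma^{-4}$, this gives $\mathcal C\le\frac{\gamma^2}{1+\gamma^2}\mathcal Z$. Consequently
$$
\gamma^{-2}J_\lambda(P)\le\frac{KC_0}{\gamma}-\frac{1-\gamma+\gamma^3}{1+\gamma^2}\,\mathcal Z.
$$

For each fixed $n\ge1$, (13) gives $\mathcal Z/C_0\ge(\beta-1)\beta^{n-1}\gamma^{2n}$ once $C_0$ is small enough. Since $\beta\gamma^2>1$, we have $\mathcal Z/C_0\to\infty$ as $\Gamma(z_0)\to P_0$. So $J_\lambda(P)<0$ for a suitable $z_0$, whatever the value of $K$. Hence $\Lambda\ge h_-v/8$. ∎

**Proof of part 3.** Fix $0<\alpha_0<\alpha_1<1$ and let $\ell(u)=\ln\frac u{1-u}$. For $n\ge2$, define smooth increasing bijections of $[0,1]$ by
$$
\ell(f_n(y))=n\big(\ell(y)-\ell(1-\alpha_0)\big),\qquad \ell(g_n(x))=n\big(\ell(x)-\ell(\alpha_1)\big).
$$
In the coordinate $\ell$, the map $f_n\circ g_n$ is affine with slope $n^2$. This gives (A1), and (A2) holds because the derivatives vanish at $1$. On $(0,1)$ we have $f_n^{-1}\to1-\alpha_0$ and $g_n^{-1}\to\alpha_1$. Thus $\Delta_n\to\alpha_1-\alpha_0$, and the systems are admissible for large $n$.

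Fix a small $\eta>0$. By (4) and the monotonicity of $\pi_0$ and $\pi_1$, every soliton satisfies, for large $n$,
$$
\begin{aligned}
&\pi_0\le\alpha_0+2\eta,\quad\pi_1\ge\alpha_1-2\eta&&\text{at }(s,t)=(\eta,\eta),\\
&\pi_0\ge\alpha_0-2\eta,\quad\pi_1\le\alpha_1+2\eta&&\text{at }(s,t)=(1-\eta,1-\eta).
\end{aligned}
$$
The arguments of $\Omega$ in $\pi_1$ and $\pi_0$ differ by $v_n$. Hence $v_n\to\Omega^{-1}(\alpha_1)-\Omega^{-1}(\alpha_0)$.

Apply this limit and part 1 to the window $\frac12e^{-|z|}$. Together with (3), this gives
$$
\ln\Big(1+\frac{\alpha_1-\alpha_0}{\min\{\alpha_0,1-\alpha_1\}}\Big)\le\liminf\Lambda_n\le\limsup\Lambda_n\le\int_{\alpha_0}^{\alpha_1}\frac{du}{\min\{u,1-u\}}.
$$
Now return to the given window, set $\alpha_0=\Omega(z)$, and let $\alpha_1\downarrow\alpha_0$. We see that $\Lambda/v$ comes arbitrarily close to $w(z)/\min\{\Omega(z),1-\Omega(z)\}$. With part 1, this proves both claims. ∎

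## IV. Applications

We now turn to windows supported in $[0,1]$, the class considered in [8]. The gain from shaping such a window is bounded in our first example and unbounded in our second.

### A. Generalized LDPC Codes

For Generalized LDPC codes with variable degree two, $f(y)=\epsilon y$, and $g$ describes the component decoder [3], [8]. Define
$$
V(q)=\frac{U_s(g^{-1}(q))-\Delta}{\epsilon}=\int_q^{\bar y}\Big(t-\frac{g^{-1}(t)}\epsilon\Big)dt,\qquad S=\int_0^{\bar y}\sqrt{V_+(q)}\,dq,
$$
where $V_+=\max(V,0)$, and
$$
\Theta=\sup_{q:\,V(q)<0}\ \frac{|V(q)|}{S+(\bar y-q)\sqrt{|V(q)|}}.
$$

**Theorem 2.** *Consider an admissible system with $f(y)=\epsilon y$. The uniform window on $[0,1]$ has $v\ge\Theta/30$. Every window supported in $[0,1]$, log-concave or not, has $v\le42\,\Theta$.*

*Proof.* Let $D$ be the difference of two independent samples from $w$. It is symmetric, and $|D|\le1$. The soliton equation at $b(t)$ reads
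$$
g^{-1}(t)/\epsilon=\int_0^{\bar y}\Pr\big[b(t')\le b(t)+v+D\big]\,dt'.
$$
Integrate over $t>q$, and symmetrize in $(t,t')$ the part with $t'>q$. This gives $V=C-Z$, where in this proof
$$
\begin{aligned}
C(q)&=\iint_{t'<q<t}\Pr\big[D>b(t)-b(t')+v\big]\,dt\,dt',\\
Z(q)&=\frac12\iint_{t,t'>q}\Pr\big[\,|b(t)-b(t')+D|\le v\big]\,dt\,dt'.
\end{aligned}
$$
Since $V>0$ just below $\bar y$, the function $C$ is not identically zero. Hence $v<1$.

*Lower bound.* We have $V(q)\ge-(\bar y-q)^2/2$, so $\Theta<1$. We may therefore assume $v\le1/30$. Fix $q$ with $V(q)<0$, and let $m_k$ be the length of the interval $I_k=\{t>q:k/3\le b(t)<(k+1)/3\}$.

The density of $D$ is $(1-|z|)_+$. On $I_j\times I_k$, the probability in $Z(q)$ is thus at most $2v\kappa_{j-k}$, where
$$
\kappa_d=\min\big\{1,\ (1+v-(|d|-1)/3)_+\big\},\qquad\sum_d\kappa_d=5+6v\le5.2.
$$
Hence $Z(q)\le5.2\,v\sum m_k^2$.

Next, $\Pr[D>\frac13+v]\ge\frac15$. If $q'$ divides $I_k$ into lengths $u$ and $m_k-u$, it follows that $C(q')\ge u(m_k-u)/5$. Therefore
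$$
\int_q^{\bar y}\sqrt C\ge\frac{\pi}{8\sqrt5}\sum m_k^2.
$$
For $q'>q$ we also have $C(q')\le V_+(q')+Z(q)$. Combining these estimates,
$$
Z(q)\le30\,v\,\big(S+(\bar y-q)\sqrt{Z(q)}\big).
$$
The function $Z\mapsto Z/(S+(\bar y-q)\sqrt Z)$ is increasing, and $Z(q)\ge|V(q)|$. Thus $\Theta\le30v$.

*Upper bound.* For $n\in\mathbb Z$, let $m_n$ now be the length of the cell $\{t:-n<b(t)\le1-n\}$. Put
$$
u_n=\sum_{k\le n}m_k,\qquad q_n=\bar y-u_n,\qquad M_n=\sum_{k\le n}m_k^2.
$$
Within one cell, $b(t)$ plus a sample from $w$ lies in an interval of length 2. Split that interval into $\lceil2/v\rceil\le3/v$ pieces of length at most $v$. Cauchy–Schwarz then gives the first inequality below. The other two follow from the symmetry of $D$ and from $|D|\le1$:
$$
Z(q_n)\ge\tfrac v6M_n,\qquad C(q_n)\le\tfrac12m_nm_{n+1},\qquad C\le\tfrac18(m_{k-1}+m_k+m_{k+1})^2\ \text{ on cell }k.
$$

Suppose $V(q_n)<0$. By (A1), $V<0$ on $[0,q_n]$, so $S\le\int_{q_n}^{\bar y}\sqrt C\le\frac3{\sqrt8}M_{n+1}$. The definition of $\Theta$ and the AM–GM inequality give $-V(q_n)\le2\Theta S+\Theta^2u_n^2$. Consequently
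$$
\tfrac v6M_n\le\tfrac12m_nm_{n+1}+\tfrac3{\sqrt2}\,\Theta M_{n+1}+\Theta^2u_n^2.\tag{16}
$$
If $V(q_n)\ge0$, then (16) holds even without its last two terms.

The latter case occurs for all sufficiently negative $n$. Since $2m_nm_{n+1}\le M_{n+1}-M_{n-1}$, we get $M_{n+1}\ge(1+2v/3)M_{n-1}$ for those $n$. Let $\gamma=1-v/6\geq 5/6$. Then $\gamma^2(1+2v/3)>1$, so $E=\sum_{n\in\mathbb Z}\gamma^nm_n^2$ is finite and positive.

Direct summation, Cauchy–Schwarz and Young's convolution inequality give, respectively,
$$
\sum\gamma^nM_n=\frac{6E}v,\qquad\sum\gamma^nm_nm_{n+1}\le\frac E{\sqrt\gamma},\qquad\sum\gamma^nu_n^2\le\frac E{(1-\sqrt\gamma)^2}\le\frac{144E}{v^2}.
$$
Summing (16) with weights $\gamma^n$ and dividing by $E$ yields
$$
1\le0.55+15.3\,\frac\Theta v+144\,\frac{\Theta^2}{v^2}.
$$
This forces $\Theta/v>1/42$. ∎

### B. Regular LDPC Codes

For the $(l,r)$-regular ensemble on the BEC, $f(y)=\epsilon y^{l-1}$ and $g(x)=1-(1-x)^{r-1}$. Fix the rate $R=1-l/r\in(0,1)$ and an erasure probability $0<\epsilon<1-R$. Put $\chi=(1-R)/\epsilon>1$.

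**Theorem 3.** *For large $l$ the system is admissible. As $l\to\infty$, the uniform window on $[0,1]$ has velocity of exact order $1/l$. The supremum of the velocity over log-concave windows supported in $[0,1]$ is*
$$
(1+o(1))\,\frac{\ln\chi}{\ln l}.
$$
*This value is attained asymptotically by $w(z)\propto(l\ln l)^z$ on $(0,1)$. For that window, formula (1), evaluated on the exact soliton, gives $(1+o(1))(1-1/\chi)/\ln l$.*

So shaping the window gains a factor of order $l/\ln l$. Moreover, although $v\to0$, the true velocity exceeds (1) by the limiting factor $\ln\chi/(1-1/\chi)>1$, which is unbounded as $\epsilon\to0$.

*Proof.* The function $xg'(x)/g(x)=(r-1)/\sum_{k=0}^{r-2}(1-x)^{-k}$ is strictly decreasing. Hence $\ln(f(g(x))/x)$ is strictly concave in $\ln x$. For large $l$ it is negative near $0$, positive at $\epsilon/2$, and negative at $\epsilon$. This gives (A1) and (A2), with $\bar x>\epsilon/2$. In particular, $1-\bar y$ is exponentially small in $l$. By (4),
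$$
A_0:=\iint\pi_0=\frac{\epsilon\bar y^{\,l}}l\sim\frac\epsilon l,\qquad A_1:=\iint\pi_1=\int_0^{\bar y}g^{-1}\sim\frac1r.
$$
Thus $A_1/A_0\to\chi$, and $\Delta=A_1-A_0>0$ for large $l$.

Fix a small $\eta>0$ and let $\mathcal B=\{s>\eta,\ t<1-\eta\}$. We use the bounds
$$
\bar y-f^{-1}(s)\le\frac{-\ln s}{l-1},\qquad g^{-1}(t)\le\frac{-\ln(1-t)}{r-1}.
$$
Since $\pi_0\le\pi_1$, these bounds and (4) show that the integral of $\pi_0$ outside $\mathcal B$ is at most $2\eta\ln(e/\eta)/(l-1)$. Since $\pi_1$ is non-increasing in $s$, we also have $s\,\pi_1(s,t)\le g^{-1}(t)$. Therefore, for large $l$ and every window,
$$
\pi_1\le K_\eta/l<1\ \text{ on }\mathcal B,\qquad\iint_{\mathcal B}\pi_0\ge(1-\delta_\eta)A_0.\tag{17}
$$
Here $K_\eta$ and $\delta_\eta$ depend on neither $l$ nor the window, and $\delta_\eta\to0$ as $\eta\to0$.

For the uniform window, take a point of $\mathcal B$ with $\pi_0>0$. There $v=\pi_1-\pi_0\le K_\eta/l$. Conversely, $\pi_1-\pi_0\le v$ everywhere, so $v\ge\Delta$, which has order $1/l$.

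For a log-concave window supported in $[0,1]$, the function $\ln\Omega$ is concave and vanishes at $1$. Hence $\ln(\pi_1/\pi_0)\ge v\ln(1/\pi_1)$ wherever $\pi_0>0$. By (17),
$$
A_1\ge\iint_{\mathcal B}\pi_1\ge(l/K_\eta)^v(1-\delta_\eta)A_0.\tag{18}
$$
Letting $l\to\infty$ and then $\eta\to0$ gives $v\ln l\le\ln\chi+o(1)$, uniformly over these windows.

For the window in the statement, put $h=\ln(l\ln l)$ and $c=1/(e^h-1)=o(1/l)$. Then $w=h(\Omega+c)$ on $(0,1)$, so $\pi_1+c\le e^{hv}(\pi_0+c)$. Integration gives $A_1\le e^{hv}(A_0+c)$. Hence $hv\ge\ln\chi-o(1)$, which matches the upper bound.

Finally, by (6), the denominator of (1) equals $\iint w(b-a+v)$. It is at most $h(A_1+c)$ and at least $h\iint_{\mathcal B}\pi_1$. Since $(l/K_\eta)^v\to\chi$, (18) shows that it is asymptotic to $hA_1$. The value of (1) is therefore asymptotic to $(A_1-A_0)/(hA_1)\sim(1-1/\chi)/\ln l$. ∎
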